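# AGM Belief Revision, Computationally

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to draw conclusions from the AGM revision postulates in two logics whose own entailment problem is solvable in polynomial time. Given finitely many conditionals "revising by Γ leads to believing Δ", we ask which further conditionals hold for every AGM operator and prior base satisfying them. If operators must come from total preorders, the problem is in coNP for both logics. Under the AGM postulates alone, we prove it coNEXPTIME-complete for propositional Horn logic. For finite systems of linear inequalities over the rationals it is $\Pi^1_1$-complete, already for one fixed set of conditionals, so it has no sound and complete effective calculus. Moreover, some finite set of conditionals over linear inequalities is satisfied by an AGM operator but by no computable one. The results on linear inequalities survive the addition of any finite set of universal postulates that are valid for preorder-based revision; the conditionals and the number of variables then depend on that set. The Horn lower bound carries over to Datalog with constraints and to the description logic $\mathcal{EL}$ with nominals and bottom.

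## 1 Introduction

A belief revision operator is too large an object to be listed in full. One rather states a few requirements of the form

$$\mathcal K\circ\Gamma\models\Delta ,$$

called *conditionals*, and relies on the postulates of Alchourrón, Gärdenfors and Makinson (AGM) [2] to constrain the remaining revisions. Can the requirements be met? What else do they commit the agent to? Can a program meet them?

In classical propositional logic these questions are well understood. By the theorem of Katsuno and Mendelzon [8], AGM operators minimize total preorders on worlds. Reasoning about conditionals over such preorders has small countermodels and complete calculi [11].

Weaker logics behave differently. Delgrande and Peppas [3] found AGM operators for Horn logic that no preorder induces, and excluded them by an infinite schema of postulates, (Acyc). Falakh, Rudolph and Sauerwald [6] showed that the AGM postulates alone have a preference semantics in every Tarskian logic, provided that preferences may be non-transitive. They also showed that (Acyc) always restores transitivity, and they named computability and complexity as a next step.

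There are thus two theories of revision for weak logics, each with a representation theorem. We show that they are computationally very far apart.

- **Preorders.** With (Acyc), entailment between conditionals is in coNP, both for Horn logic and for linear inequalities (Section 4). This is a routine observation and serves as our baseline.
- **Horn logic.** Under the AGM postulates alone, entailment is coNEXPTIME-complete (Theorem 5.1). It is therefore intractable, without any unproven assumption.
- **Linear inequalities.** Under the AGM postulates alone, entailment is $\Pi^1_1$-complete, and finitely many satisfiable conditionals can force an operator to be uncomputable (Theorem 6.1).
- **No finite repair.** For linear inequalities, both statements remain true after adding any finite set of universal postulates valid for preorder-based revision (Theorem 6.1). This includes every finite part of (Acyc).

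Both lower bounds rest on one mechanism. If an input admits all worlds of a preference cycle, the operator must select a world outside the cycle. Conditionals can confine this new world and place it on another cycle, which forces another selection. We make these forced selections carry out a computation.

Section 3 develops the tools used throughout. Section 7 treats variants and ontology languages, and Section 8 discusses related work.

## 2 Preliminaries

### 2.1 Base Logics

Following [6], a *base logic* has worlds $\Omega$, bases $\Gamma$ with model sets $[\![\Gamma]\!]\subseteq\Omega$, and an operation $\Cup$ on bases with $[\![\Gamma\Cup\Delta]\!]=[\![\Gamma]\!]\cap[\![\Delta]\!]$. We call it *discrete* if $\Omega$ is countable, and $\Omega$ and all singletons are model sets. Our two logics are discrete. In both, bases are finite sets of sentences and $\Cup$ is union.

**Horn logic.** The sentences are the Horn clauses, possibly with head $\bot$, over a finite signature. We identify a world with the set of atoms that it makes *false*, and an atom with the corresponding singleton world. We write $+$ for the union of worlds. The model sets are exactly the families closed under $+$. The least model set containing a family $G$ is denoted by $\langle G\rangle$.

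**Linear inequalities.** The logic $\mathbb{LP}_N$ has worlds $\mathbb Q^N$ and sentences $a\cdot v\le b$ with rational coefficients. Its model sets are the rational polyhedra. They include the convex hull of any finite set of worlds, in particular every segment $[y,z]$. Convex combinations always have rational weights.

### 2.2 Postulates

An *AGM operator* is a binary operation $\circ$ on bases with the following properties [6].

- **(G1)** $\mathcal K\circ\Gamma\models\Gamma$.
- **(G2)** If $\mathcal K\Cup\Gamma$ is consistent, then $\mathcal K\circ\Gamma\equiv\mathcal K\Cup\Gamma$.
- **(G3)** If $\Gamma$ is consistent, so is $\mathcal K\circ\Gamma$.
- **(G4)** If $\mathcal K\equiv\mathcal K'$ and $\Gamma\equiv\Gamma'$, then $\mathcal K\circ\Gamma\equiv\mathcal K'\circ\Gamma'$.
- **(G5)** $(\mathcal K\circ\Gamma)\Cup\Delta\models\mathcal K\circ(\Gamma\Cup\Delta)$.
- **(G6)** If $(\mathcal K\circ\Gamma)\Cup\Delta$ is consistent, then $\mathcal K\circ(\Gamma\Cup\Delta)\models(\mathcal K\circ\Gamma)\Cup\Delta$.

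An example is *trivial revision*, which returns $\mathcal K\Cup\Gamma$ if this is consistent and $\Gamma$ otherwise.

An AGM operator is a *preorder operator* if for each $\mathcal K$ there is a total preorder $\preceq_{\mathcal K}$ with $[\![\mathcal K\circ\Gamma]\!]=\min([\![\Gamma]\!],\preceq_{\mathcal K})$ for all $\Gamma$. By [6, Section 10.1], these are exactly the AGM operators that satisfy the following for all $k$.

- **(Acyc)** If $\Gamma_i\Cup(\mathcal K\circ\Gamma_{i+1})$ is consistent for all $i\in\mathbb Z_{k+1}$, then $\Gamma_0\Cup(\mathcal K\circ\Gamma_k)$ is consistent.

**Definition 2.1.** A *universal postulate* is a universally quantified Boolean combination of statements "$\tau\models\tau'$" and "$\tau$ is consistent", where the terms are built from base variables by $\Cup$ and $\circ$. It is *sound* if it holds for every preorder operator of every $\mathbb{LP}_N$.

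Examples are (G1)–(G6) and each instance of (Acyc). Nested revisions are allowed.

### 2.3 Conditionals

A *conditional* is a pair of bases, written $\Gamma\Rightarrow\Delta$. A pair $(\circ,\mathcal K)$ *accepts* it if $\mathcal K\circ\Gamma\models\Delta$, and *rejects* it otherwise. An operator *realizes* a set $R$ of conditionals if it accepts all of them at one common $\mathcal K$.

**Definition 2.2.** $R$ *entails* a conditional $\chi$ over a class of operators if every pair $(\circ,\mathcal K)$ that accepts $R$, with $\circ$ in the class, accepts $\chi$. For the class of all AGM operators we speak of *AGM entailment*.

By (G4), only model sets matter. We therefore write $X\Rightarrow Z$ for model sets $X,Z$. We abbreviate $X\Rightarrow\{p\}$ to $X\Rightarrow p$ and call $p$ the *outcome*.

## 3 Selectors

Throughout this section the base logic is discrete. We first remove ties from operators.

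**Definition 3.1.** A *selector* assigns to every non-empty model set $Y$ a world $c(Y)\in Y$ such that, for all model sets $Y'$,

$$c(Y)\in Y'\subseteq Y\quad\text{implies}\quad c(Y')=c(Y).$$

It *accepts* $X\Rightarrow Z$ if $X=\emptyset$ or $c(X)\in Z$. A world $y$ *beats* $y'$ if $y=c(Y)$ and $y'\in Y\setminus\{y\}$ for some $Y$. A *cycle of $c$* is a cycle of this relation.

The defining condition is Nash's independence of irrelevant alternatives [13].

**Lemma 3.2.** If $y\in Y$ beats $y'$, then $c(Y)\ne y'$. In particular, beating is asymmetric.

*Proof.* Let $y=c(X)$ and $y'\in X\setminus\{y\}$. If $y'=c(Y)$, then $c(X\cap Y)$ equals both $y$ and $y'$. ∎

**Example 3.3.** In Horn logic, consider $\langle p,q\rangle\Rightarrow p$, $\langle q,r\rangle\Rightarrow q$ and $\langle r,p\rangle\Rightarrow r$, a cycle of the kind found in [3]. These conditionals make $p$, $q$ or $r$ beat every member of $\langle p,q,r\rangle$ except $p+q+r$. So the input $\neg(p\wedge q\wedge r)$ must lead to the world in which all three atoms are false. This world lies in none of the three antecedents.

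### 3.1 From Operators to Selectors and Back

For a selector $c$, let $\mathcal K_c$ be a base with sole model $c(\Omega)$. If $\mathcal K\equiv\mathcal K_c$ and $\Gamma$ is consistent, let $\mathcal K\circ_c\Gamma$ be a base with sole model $c([\![\Gamma]\!])$. In all other cases let $\circ_c$ be trivial revision.

**Lemma 3.4.**

(a) $\circ_c$ is an AGM operator, and $(\circ_c,\mathcal K_c)$ accepts the same conditionals as $c$.

(b) Let $\circ$ be an AGM operator such that $(\circ,\mathcal K)$ accepts $R$ and rejects $\chi$. Then some selector does the same. If $\circ$ is a preorder operator, this selector has no cycles.

*Proof.* (a) At $\mathcal K_c$, postulates (G5) and (G6) restate the selector condition, and (G2) is its case $Y=\Omega$. The rest is immediate.

(b) Let $\chi$ be $\Gamma_0\Rightarrow\Delta_0$. Enumerate $\Omega$, starting with a model of $\mathcal K\circ\Gamma_0$ that violates $\Delta_0$. Let $c([\![\Gamma]\!])$ be the first model of $\mathcal K\circ\Gamma$. This is well defined by (G1), (G3) and (G4).

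If $c([\![\Gamma]\!])\in[\![\Gamma']\!]\subseteq[\![\Gamma]\!]$, then (G4)–(G6) give $[\![\mathcal K\circ\Gamma']\!]=[\![\mathcal K\circ\Gamma]\!]\cap[\![\Gamma']\!]$, which has the same first element. So $c$ is a selector, and it accepts $R$ and rejects $\chi$. For a preorder operator, $c$ minimizes the linear order obtained by breaking the ties of $\preceq_{\mathcal K}$ with the enumeration. ∎

### 3.2 Constructing Selectors

The first construction is the finite case of a classical revealed-preference argument [15].

**Lemma 3.5.** Let $Y_1,\dots,Y_k$ be model sets and $p_i\in Y_i$. Suppose that the graph on $\{p_1,\dots,p_k\}$ with an edge from $p_i$ to $p_j$ whenever $p_j\in Y_i\setminus\{p_i\}$ is acyclic. Then there is a selector $c$ with $c(Y_i)=p_i$ for all $i$ such that $\circ_c$ is a preorder operator.

*Proof.* Enumerate $\Omega$, beginning with a topological ordering of the graph, and select the first member of each set. The enumeration represents $\circ_c$ at $\mathcal K_c$. Trivial revision at $\mathcal K$ is represented by ranking the models of $\mathcal K$ first and all other worlds second. ∎

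**Lemma 3.6.** For every finite set $\Sigma$ of sound universal postulates there is $\kappa\ge2$ with the following property. If a selector $c$ of some $\mathbb{LP}_N$ has no cycle of length at most $\kappa$, then $\circ_c$ satisfies $\Sigma$.

*Proof.* Let $\kappa\ge2$ exceed the number of occurrences of $\circ$ in each postulate. Fix a postulate and values for its variables. Evaluating its terms under $\circ_c$ consults $c$ on at most $\kappa$ sets, counting $\Omega$. The graph of Lemma 3.5 on the selected worlds is acyclic, so there is a preorder operator $\circ_{c'}$ such that $c'$ agrees with $c$ on these sets. By induction, each term of the postulate has equivalent values under $\circ_c$ and $\circ_{c'}$. The instance is true for $\circ_{c'}$ by soundness, hence true for $\circ_c$. ∎

The second construction allows cycles. A *source* of a set $B$ under a relation $\to$ is an element $b\in B$ with $b\to b'$ for all other $b'\in B$. The idea of first selecting worlds outside the constrained region comes from the critical-loop construction of [6].

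**Lemma 3.7.** Let $A\subseteq U\subseteq\Omega$, let $\to$ be an asymmetric relation on $A$, and let $R$ consist of conditionals $X\Rightarrow p$ with $X\subseteq U$. Suppose that

- **(E1)** for every model set $Y\subseteq U$ that meets $A$, the set $Y\cap A$ has a source;
- **(E2)** for every $X\Rightarrow p$ in $R$, the world $p$ is a source of $X\cap A$.

Then $R$ is accepted by a selector all of whose cycles are cycles of $\to$.

*Proof.* Enumerate $\Omega$. If $Y\not\subseteq U$, select the first world of $Y\setminus U$. Otherwise, if $Y$ meets $A$, select the source of $Y\cap A$, which is unique by asymmetry. Otherwise select the first world of $Y$.

If $c(Y)\in Y'\subseteq Y$, the same case applies to $Y'$ and gives the same world. So $c$ is a selector, and it accepts $R$ by (E2).

Consider the three layers $\Omega\setminus U$, $A$ and $U\setminus A$, in this order. No world beats a world of an earlier layer. Within the first and third layers, beating follows the enumeration. Within $A$ it is contained in $\to$. ∎

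## 4 Entailment over Preorder Operators

**Proposition 4.1.** For Horn logic and for linear inequalities, entailment from finite sets of conditionals over preorder operators is in coNP. The signature or dimension may be part of the input.

*Proof.* Discard the premises with empty antecedent, which takes polynomial time. Let $X_j\Rightarrow Z_j$, $1\le j\le k$, be the others. By Lemmas 3.4 and 3.5, they fail to entail $X_0\Rightarrow Z_0$ exactly if there are worlds $p_0\in X_0\setminus Z_0$ and $p_j\in X_j\cap Z_j$ whose graph is acyclic.

For Horn logic, guess these worlds. For inequalities, guess an ordering of the indices and require $p_i\notin X_j$ or $p_i=p_j$ whenever $i$ precedes $j$. All requirements together form a Boolean combination of linear inequalities, whose satisfiability is in NP. ∎

This criterion does not depend on which other model sets the logic has. It is therefore unchanged if we close the logic under the Boolean connectives, where every AGM operator is a preorder operator [6, Section 10.3]. So entailment over preorder operators agrees with classical AGM entailment on these conditionals.

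## 5 Entailment in Horn Logic

**Theorem 5.1.** AGM entailment from finite sets of conditionals in propositional Horn logic, with the signature part of the input, is coNEXPTIME-complete. Hardness holds even if every consequent has exactly one model and a preorder operator realizes the premises.

By the nondeterministic time hierarchy theorem, the problem is not in coNP. It therefore has neither a polynomial-time algorithm nor a polynomial-time many-one reduction to the problem of Proposition 4.1.

We prove the upper bound first, then give the reduction and its two directions.

### 5.1 The Upper Bound

There are doubly exponentially many model sets, but only exponentially many need to be inspected.

**Lemma 5.2.** Let $\to$ be an asymmetric relation on worlds. If $\langle G\rangle$ has a source whenever $1\le|G|\le3$, then every non-empty model set has a source.

*Proof.* Let $Y$ be a minimal counterexample, and let $G$ consist of its members that are not non-empty unions of other members. Then $Y=\langle G\rangle$, so $|G|\ge4$. For each $g\in G$, the model set $Y\setminus\{g\}$ has a source $w_g$.

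Let $g\ne h$ be in $G$. Then $w_g\ne w_h$, since a common value would be a source of $Y$. If $w_g\ne h$ and $w_h\neq g$, we get both $w_g\to w_h$ and $w_h\to w_g$, which is impossible. So every two-element subset of $G$ has the form $\{g,w_g\}$. Hence $\binom{|G|}2\le|G|$, contradicting $|G|\ge4$. ∎

To verify non-entailment, guess an asymmetric relation and check the hypothesis of Lemma 5.2. Taking sources then defines a selector, and we check that it accepts the premises and rejects the query. All this takes exponential time. Every selector arises in this way from its own beating relation, so the procedure is correct by Lemma 3.4.

### 5.2 The Reduction

A *pattern* is a set of bit strings defined by fixing some bits and equating some pairs of bits. A *game* consists of $n,k\ge1$ in unary and a list of patterns of tuples $(w,a,w',a')\in\{0,1\}^{n+k+n+k}$, called *conflicts*. A *solution* is a pair $f_1,f_2:\{0,1\}^n\to\{0,1\}^k$ such that no tuple $(w,f_1(w),w',f_2(w'))$ lies in a conflict. We call $w$ a question and $a$ an answer.

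**Lemma 5.3.** Deciding whether a game has a solution is NEXPTIME-hard.

*Proof.* Given tiles, horizontal and vertical compatibility relations, a corner tile, and $h$ in unary, it is NEXPTIME-hard to decide whether the $2^h\times2^h$ square can be tiled [14, Chapter 20]. Let questions code cells and answers code tiles, duplicating tiles until their number is a power of two.

Conflicts "$w=w'$, $a_j=0$, $a'_j=1$" and their mirror images force $f_1=f_2$. Further conflicts forbid a wrong corner tile and incompatible tiles on neighbouring cells. Polynomially many suffice, because the successor relation on binary numbers is a union of one pattern for each carry position. ∎

Fix a game and put $L=n+k$. The atoms are $o$, $u$, and $s_i^\sigma,r_i^\sigma$ for $0\le i\le L$ and each *player* $\sigma\in\{1,2\}$. We omit $\sigma$ when only one player is involved, and $\tau$ denotes the other player.

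Let $\rho=o+u$. For each player, define families of worlds as follows, where $Q+y$ means $\{y'+y:y'\in Q\}$:

$$
\begin{aligned}
Q_{-1}&=\{\rho\},\qquad Q_0=\{\rho+s_0+r_0\},\\
Q_i&=Q_{i-1}\cup(Q_{i-1}+s_i+r_i) &&(1\le i\le n),\\
Q_i&=(Q_{i-1}+s_i)\cup(Q_{i-1}+s_i+r_i) &&(n<i\le L).
\end{aligned}
$$

Put $F^\sigma=Q_L^\sigma$. A member of $F^\sigma$ codes a question and an answer by the presence of $r_1,\dots,r_L$. For a conflict $P$, let $C_P$ consist of all $y+y'$ such that $y\in F^1$ and $y'\in F^2$ code a tuple in $P$.

The set $R$ contains the following conditionals, for both players, all $0\le i\le L$ and all conflicts $P$:

- **(H1)** $\{o,\ s_i,\ o+s_i\}\Rightarrow o$;
- **(H2)** $\{s_i,\ r_i,\ s_i+r_i\}\Rightarrow s_i$;
- **(H3)** $\{r_i\}\cup Q_{i-1}\cup(Q_{i-1}+r_i)\Rightarrow r_i$;
- **(H4)** $\{o\}\cup(Q_{i-1}+s_i)\Rightarrow o$, only for $i\le n$;
- **(H5)** $\{r_0^\sigma\}\cup F^\tau\cup(F^\tau+r_0^\sigma)\Rightarrow r_0^\sigma$;
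- **(H6)** $\{r_0^\sigma\}\cup C_P\Rightarrow r_0^\sigma$.

The query $\chi$ is $\{o,\rho\}\Rightarrow o$.

All these sets have Horn axiomatizations computable in polynomial time. This is clear for (H1), (H2) and $\chi$. Every other antecedent has the form $\{p\}\cup Q$, where $Q$ is a pattern whose members contain $u$, and $p$ is either unconstrained in $Q$ or merely fixed to be present. Take the conditions defining $Q$ and modify them:

- For $v\ne p$, replace "$v$ is present" by "$v$ is present iff $u$ is".
- For all $v\ne p$, add "if $v$ is present, so is $u$".
- Add "$p$ or $u$ is present".

The result defines $\{p\}\cup Q$. It consists of Horn clauses, since present means false.

Among the outcomes of $R$, the graph of Lemma 3.5 has only the edges from $o$ to $s_i$ and from $s_i$ to $r_i$. So a preorder operator realizes $R$.

### 5.3 From Selectors to Solutions

**Proposition 5.4.** If a selector accepts $R$ and rejects $\chi$, the game has a solution.

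*Proof.* We use Lemma 3.2 throughout. Since chains are model sets, we have

$(*)$ if $p\subsetneq y\subsetneq y'$, $y$ beats $p$, and $y'$ beats $y$, then $y'$ beats $p$.

Suppose that $y\in Q_{i-1}$ beats $o$. By (H1), the world selected from
$$\langle y,o,s_i\rangle=\{o,\ s_i,\ o+s_i,\ y,\ y+s_i\}$$
is $y$ or $y+s_i$. For $i\le n$ it is $y$, by (H4).

If it is $y$, consider the seven members of $\langle y,s_i,r_i\rangle$. Here $y$ beats $s_i$ and $y+s_i$. By (H2), $s_i$ beats $r_i$ and $s_i+r_i$. By (H3), $r_i$ beats $y$ and $y+r_i$. So $y+s_i+r_i$ is selected, and it beats $y$ and $r_i$.

Thus $y$ is beaten by $y+s_i+r_i$ if $i\le n$, and by $y+s_i$ or $y+s_i+r_i$ if $i>n$.

Since $\chi$ is rejected, $\rho$ beats $o$. Hence the member of $Q_0$ beats $r_0$ and, by $(*)$, also $o$. Induction on $i$, using $(*)$, gives for each player $\sigma$ and question $w$ a world $y^\sigma_w\in F^\sigma$ that has question $w$ and beats both $o$ and $r_0^\sigma$. Let $f_\sigma(w)$ be its answer.

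Suppose that $y=y^1_w$ and $y'=y^2_{w'}$ code a tuple in a conflict. In
$$\langle r_0^1,y,y'\rangle=\{y,\ r_0^1,\ y',\ y'+r_0^1,\ y+y'\},$$
the first world beats the second, which beats the last three by (H5) and (H6). So $y$ is selected and beats $y'$. By symmetry $y'$ beats $y$, a contradiction. ∎

### 5.4 From Solutions to Selectors

**Proposition 5.5.** If the game has a solution, some selector accepts $R$ and rejects $\chi$.

*Proof.* We apply Lemma 3.7 to $R$ together with $\{o,\rho\}\Rightarrow\rho$. Let $U$ be the union of the antecedents.

A *position* of $\sigma$ is a member of some $Q_i^\sigma$ whose answer bits, if it has any, agree with the value of $f_\sigma$ at its question. Its *depth* is the largest $i$ such that it contains $s_i$. The world $\rho$ is a position of both players and has depth $-1$. Let $A$ consist of the positions and the singleton worlds $o,s_i^\sigma,r_i^\sigma$. Then $A\subseteq U$.

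For each player, form a list. It begins with that player's positions by decreasing depth, with $r_i$ inserted immediately before the positions of depth $i-1$. Then comes $o$, and then the worlds $s_i$. Put $b\to b'$ if $b$ precedes $b'$ in a list, except that $s_i\to r_i$ replaces $r_i\to s_i$. Also put $r_0^\sigma\to y$ for every position $y\in F^\tau$. This relation is asymmetric.

The families $Q_{i-1}+r_i$, $Q_{i-1}+s_i$ for $i\le n$, $F^\tau+r_0^\sigma$ and $C_P$ do not meet $A$. With this, (E2) is immediate.

For (E1), let $Y\subseteq U$ be a model set with $B=Y\cap A\neq\emptyset$. The union of any two members of $B$ lies in $U$. So the singleton worlds in $B$ all lie in one pair $\{o,s_i^\sigma\}$ or $\{s_i^\sigma,r_i^\sigma\}$.

*Case 1: $B$ involves atoms of both players.* Let $b,b'\in B$ contain atoms of different players. Then $b+b'$ lies in some $C_P$ or some $F^\tau+r_0^\sigma$. The first alternative would make $b,b'$ positions that code a tuple in a conflict, which is impossible. So one of them is $r_0^\sigma$ and the other lies in $F^\tau$. This holds for all such pairs, and $o\notin B$. Hence $B\subseteq\{r_0^\sigma,\rho\}\cup F^\tau$, and $r_0^\sigma$ is a source.

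*Case 2: $B$ is contained in one list.* Its first member is a source, unless that member is some $r_i$ and $s_i\in B$. In this situation suppose that $B$ contains a position $y$, necessarily of depth less than $i$. Then $y+r_i\in U$ contains $u$ and $r_i$, but neither $s_i$ nor an atom of the other player. The only such members of $U$ are those of $Q_{i-1}+r_i$, so $y\in Q_{i-1}$.

Now $Y$ contains $y+s_i$ and $y+s_i+r_i$. One of these is a position of depth $i$ and precedes $r_i$, a contradiction. Hence $B=\{s_i,r_i\}$, with source $s_i$. ∎

Theorem 5.1 follows from the upper bound, Lemmas 3.4 and 5.3, and Propositions 5.4 and 5.5.

## 6 Entailment over Linear Inequalities

With infinitely many worlds, the sequence of forced selections need not end.

**Theorem 6.1.** Let $\Sigma$ be a finite, possibly empty, set of sound universal postulates. There are a number $N$ and a finite set $R$ of conditionals of $\mathbb{LP}_N$, each with a single world as its consequent, such that the following hold.

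(a) The set of conditionals entailed by $R$ over the AGM operators satisfying $\Sigma$ is $\Pi^1_1$-complete.

(b) Some extension of $R$ by one conditional is realized by an AGM operator satisfying $\Sigma$, but by no computable, and even by no hyperarithmetical, AGM operator.

In particular, the set in (a) is not recursively enumerable, nor definable in first-order arithmetic.

### 6.1 The Reduction

We start from a path problem. Let $I=\mathbb Q\cap(0,1)$. The following lemma is proved in Appendix A.

**Lemma 6.2.** There are $d\geq 1$, a relation $T\subseteq I^d\times I^d$, and a computable map $n\mapsto\iota_n\in T$ with the following properties. The relation $T$ is a finite union of sets, each defined by finitely many strict rational linear inequalities. Call $n$ *live* if some infinite $T$-path begins with the pair $\iota_n$. Then the set of live numbers is $\Sigma^1_1$-complete, and for some live $n$ no such path is hyperarithmetical.

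The complement of $T$ in $\mathbb Q^{2d}$ is a finite union of polyhedra $\{w:Dw\le h\}$, which we call *forbidden*.

Take $\kappa$ from Lemma 3.6. Choose a multiple $m$ of $d$ with $m\ge3d$ and $m>2\kappa$, so that $m\geq5$. Put $M=m+2$. Indices $i,j,l$ range over $\mathbb Z_m$.

**References.** For each $i$ there are $\kappa$ *movers* $b_{i,1},\dots,b_{i,\kappa}$ and one *judge* $r_i$. These are the *references of phase $i$*. We arrange all references in a directed ring:

$$\cdots\to r_{i-1}\to b_{i,1}\to\cdots\to b_{i,\kappa}\to r_i\to\cdots$$

An edge $(p,p')$ of the ring has the phase of $p'$.

Worlds have a coordinate $t$, coordinates $x_j$, and a coordinate $g_q$ for each reference $q$. This determines $N$. We identify a reference $q$ with the following world. It has $g_q=1$. If $q$ is a mover of phase $i$, it also has $x_i=-1$ and $x_{i+1}=1$. All its other coordinates are $0$.

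The ratios $x_j/t$ will serve as a circular memory, in which one cell holds a large amount. Moving towards a mover of phase $i$ shifts most of that amount from cell $i$ to cell $i+1$ and leaves a new value behind. The judge checks this value. The coordinates $g_q$ keep non-neighbouring references apart, which lets us avoid short cycles.

**Tests.** Let $G_l$ be the sum of the coordinates $g_b$ over the movers $b$ of phase $l$. In a given world, we call

- an index $j$ an *outlier* if $x_j<0$ or $x_j>t$;
- a reference $q$ *heavy* if $g_q>G_l+Mt$ for some $l$;
- a reference $q$ *light* if $g_q<G_l+Mt$ for all $l$.

For an edge $e=(p,p')$ of phase $i$, let $W_e$ be the polyhedron of worlds with no outliers other than $i,i+1$ and no heavy references other than $p,p'$. In the world $q$, exactly the reference $q$ is heavy. It follows that the references in $W_e$ are exactly $p$ and $p'$.

The *tests* of $e$ are the following polyhedra:

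- **(T1)** $[p,p']$;
- **(T2)** $W_e\cap\{x_i\le0\}$;
- **(T3)** $W_e\cap\{g_q\ge G_l+Mt\}$, for $q\in\{p,p'\}$ and every $l$;
- **(T4)** if $p'=r_i$, the set $W_e\cap\{x_i\ge t\}$;
- **(T5)** if $p'=r_i$ and $d$ divides $i+1$, then for each forbidden polyhedron the set
$$W_e\cap\{x_i\ge0\}\cap\{D\,(x_{i-2d+1},\dots,x_i)\le t\,h\}.$$

Every test of $e$ contains $p$ or $p'$. Tests (T1) and (T2) contain $p$, and (T3) contains $q$. Tests (T4) and (T5) contain $p'=r_i$, but not $p$, since $x_i(p)=-1$.

For each test $X$ of each edge $(p,p')$, the set $R$ contains $X\Rightarrow p$ if $p\in X$, and $X\Rightarrow p'$ otherwise.

**Queries.** Given $n$, let $z^0$ be the world with $t=1$, all $g_q=0$, and

$$(x_{m-2d},\dots,x_{m-1})=\iota_n,\qquad x_j=\tfrac12\ \ (0<j<m-2d),\qquad x_0=M-\sum_{j\ne0}x_j .$$

Let $\chi_n$ be the conditional $[z^0,r_{m-1}]\Rightarrow r_{m-1}$, and let $\chi_n'$ be $[z^0,r_{m-1}]\Rightarrow z^0$. Note that $R$ does not depend on $n$.

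### 6.2 From Selectors to Paths

**Proposition 6.3.** If a selector $c$ accepts $R$ and rejects $\chi_n$, then there is an infinite $T$-path beginning with $\iota_n$ that is computable from $c$.

*Proof.* Call a world $z$ *ready* for an edge $e=(p,p')$ of phase $i$ if

- $t>0$, and $0<x_j<t$ for all $j\notin\{i,i+1\}$;
- all references are light in $z$;
- $c([z,p])\ne p$.

The world $z^0$ is ready for $(r_{m-1},b_{0,1})$. Suppose that $z$ is ready for $e$. Let $Y=\mathrm{conv}\{z,p,p'\}\subseteq W_e$ and $z'=c(Y)$.

We have $z'\ne p$, since otherwise $c([z,p])=p$. We have $z'\neq p'$, since $p$ beats $p'$ by (T1). The outcome of every test of $e$ lies in $Y$ and beats the other members of that test. By Lemma 3.2, $z'$ therefore lies in no test of $e$.

By (T1), $z'=\gamma z+\alpha p+\beta p'$ with $\gamma>0$ and $\alpha,\beta\ge0$. So $t(z')>0$, and the ratios $x_j/t$ for $j\notin\{i,i+1\}$ are the same as in $z$. References other than $p,p'$ remain light. By (T3), $p$ and $p'$ are light as well. Moreover, $c([z',p'])=z'\ne p'$.

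By (T2), $x_i(z')>0$. If $p'=r_i$, then (T4) gives $x_i(z')<t(z')$. In every case, $z'$ is ready for the next edge of the ring.

We iterate this forever, numbering the successive phases $s=0,1,2,\dots$. Let $a_s$ be the ratio $x_{s\bmod m}/t$ at the end of phase $s$, and put $(a_{-2d},\dots,a_{-1})=\iota_n$. A ratio written in one phase is unchanged during the next $m-2\ge2d-1$ phases. The initial values persist in the same way. So (T5) gives

$$(a_{s-2d+1},\dots,a_s)\in T\qquad\text{whenever } d\text{ divides } s+1 .$$

Cutting the sequence into blocks of length $d$ yields the path. ∎

### 6.3 From Paths to Selectors

**Proposition 6.4.** If $n$ is live, then $R\cup\{\chi'_n\}$ is accepted by a selector with no cycle of length at most $\kappa$.

*Proof.* Concatenate the vectors of an infinite path into a sequence $(a_s)_{s\ge-2d}$. We apply Lemma 3.7 with $U=\bigcup_eW_e$.

**Step I: The states.** Put $Z_0=\{z^0\}$. With $i=s\bmod m$, let $Z_{s+1}$ consist of all worlds

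$$\frac{z+\beta b}{1+\beta},\qquad z\in Z_s,\quad b\text{ a mover of phase }i,\quad \beta=x_i(z)-a_s\,t(z).$$

Let $S_i$ be the union of the sets $Z_s$ with $s\equiv i \pmod m$. Its members are the *states of phase $i$*. By induction on $s$, a state of phase $i$ satisfies

$$t>0,\qquad\sum_jx_j=Mt,\qquad 0<x_j<t\ \ (j\ne i),\qquad x_i>3t. \tag{1}$$

The last inequality follows from the others and ensures $\beta>0$. Also by induction, the $2d$ cells preceding cell $i$ in a member of $Z_s$ have the ratios $a_{s-2d},\dots,a_{s-1}$. These form a pair in $T$ if $d$ divides $i$.

All references are light in every state. To see this, note that the linear identity

$$x_j=t\,x_j(z^0)+G_{j-1}-G_j$$

holds at $z^0$ and at every reference, hence at every state. Summing over $j=l+1,\dots,l'$ and using (1) gives $G_l-G_{l'}<Mt$ for all $l,l'$. In a state all $g_q$ are non-negative and those of judges are zero, so each $g_q$ is at most some $G_l$. Hence $g_q<G_{l'}+Mt$ for all $l'$.

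Let $A$ consist of the references and the states. Then $A\subseteq U$, and all antecedents of $R\cup\{\chi_n'\}$ are contained in $U$.

**Step II: The relation.** Let $\to$ consist of the ring edges and the following further edges:

- from $r_i$ to each member of $S_i$;
- from each member of $S_i$ to each member of $S_{i-1}$, to each mover of phase $i-1$, and to $r_{i-1}$ and $r_{i-2}$;
- within $S_i$, from earlier to later members in a fixed enumeration.

Suppose that there is a cycle of length at most $\kappa$. It cannot use an edge $r_{i-1}\to b_{i,1}$, because it would have to continue through all $\kappa$ movers of phase $i$. Every other edge preserves the phase or lowers it by $1$ or $2$. Since $m>2\kappa$, the cycle stays within one phase. But the edges within a phase are acyclic. So there is no such cycle, and in particular $\to$ is asymmetric.

**Step III: Condition (E2).** Let $X$ be a test of an edge $(p,p')$ of phase $i$. Tests (T1)–(T3) contain no states, by (1) and lightness. For them $X\cap A\subseteq\{p,p'\}$, and the outcome is a source.

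A state in $W_e$ has phase $i$ or $i+1$, and by Step I those of phase $i+1$ avoid (T4) and (T5). For these tests $X\cap A\subseteq\{r_i\}\cup S_i$, with source $r_i$.

Finally, $[z^0,r_{m-1}]$ meets $A$ only in its endpoints, since its other points have $t>0$ and $g_{r_{m-1}}>0$. We have $z^0\to r_{m-1}$, as required.

**Step IV: Condition (E1).** Let $Y\subseteq U$ be convex, with $B=Y\cap A\ne\emptyset$. We make three observations.

(i) *Two distinct references in $B$ are neighbours on the ring.* At their midpoint $t=0$ and some $G_l$ vanishes, so both are heavy. The midpoint lies in some $W_e$, so they are the ends of $e$.

(ii) *Two states in $B$ have equal or consecutive phases.* Let the phases be $i\ne j$. Take the convex combination to which both states contribute equally in the coordinate $t$. By (1), it has $x_i,x_j>\frac32t$. So $i$ and $j$ are both outliers of a world in $U$.

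(iii) *If $B$ contains a state $z\in S_i$ and a reference $q$, then $q$ is a mover of phase $i-1$ or $i$, or one of $r_{i-2},r_{i-1},r_i$.* Suppose that $q$ is not such a mover. Then $x_i(q)=t(q)=0$, so $i$ is an outlier at every point of $[z,q]$ other than $q$. At points close to $q$, the reference $q$ is heavy. Since these points lie in $U$, the reference $q$ is an end of an edge of phase $i-1$ or $i$. This proves (iii).

If $B$ contains no state, then by (i) it is a single reference or the two ends of an edge, and it has a source.

Otherwise, (ii) and $m\ge5$ give an $i$ such that $B$ meets $S_i$ and all its states lie in $S_{i-1}\cup S_i$. The set $B$ contains no mover of phase $i$. If it did, $Y$ would contain a state of phase $i+1$, by the construction in Step I.

If $r_i\notin B$, then by (iii) the first member of $B\cap S_i$ is a source.

If $r_i\in B$, then (iii), applied to phase $i-1$, shows that $B$ misses $S_{i-1}$. The neighbour $b_{i,\kappa}$ of $r_i$ has just been excluded, and the neighbour $b_{i+1,1}$ is excluded by (iii). So (i) gives $B\subseteq\{r_i\}\cup S_i$, and $r_i$ is a source.

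Lemma 3.7 now supplies the selector. ∎

*Proof of Theorem 6.1.* (a) An operator is a function on codes of finite bases. Entailment between bases is decidable, so the postulates and the acceptance of conditionals are arithmetical conditions on this function. Hence the set in question is $\Pi^1_1$.

If $n$ is not live, then $R$ entails $\chi_n$ over all AGM operators, by Lemma 3.4(b) and Proposition 6.3. If $n$ is live, take the selector $c$ of Proposition 6.4. By Lemmas 3.4(a) and 3.6, $\circ_c$ is an AGM operator satisfying $\Sigma$, and $(\circ_c,\mathcal K_c)$ accepts $R$ and rejects $\chi_n$. Hardness now follows from Lemma 6.2.

(b) Take a live $n$ that has no hyperarithmetical path. As just shown, an AGM operator satisfying $\Sigma$ realizes $R\cup\{\chi_n'\}$. Let $\circ$ be any AGM operator realizing this set, at some $\mathcal K$. Then $(\circ,\mathcal K)$ rejects $\chi_n$. With a computable enumeration of the worlds, the selector of Lemma 3.4(b) is computable from $\circ$. By Proposition 6.3, so is a path. Hence $\circ$ is not hyperarithmetical. ∎

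## 7 Further Discussion

### 7.1 Premises without Cycles

The set $R$ of Section 6 states a preference cycle explicitly, namely the ring. If the premises may vary, this can be avoided.

**Proposition 7.1.** For $\Sigma$ and $N$ as in Theorem 6.1, entailment with finite premise sets as input is $\Pi^1_1$-hard even if a preorder operator realizes the premises.

*Proof.* Let $e=(p,p')=(b_{0,1},b_{0,2})$. Obtain $R_n$ from $R\cup\{\chi_n'\}$ as follows. For each test $X$ of $e$ that contains both ends, replace its conditional by

$$X\cap\{g_p\ge g_{p'}\}\Rightarrow p\qquad\text{and}\qquad X\cap\{g_p\le g_{p'}\}\Rightarrow p'.$$

The graph of Lemma 3.5 on the outcomes is the ring without $e$, together with edges from $r_0$ to $z^0$ and from $z^0$ to $r_{m-1}$. It is acyclic, so a preorder operator realizes $R_n$.

Consider the query $[p,p']\Rightarrow p'$. A selector accepting $R_n$ selects $p$ or $p'$ from each split test, by Lemma 3.2. It selects the same world from $[p,p']$. If it rejects the query, it therefore accepts $R\cup\{\chi_n'\}$, and $n$ is live.

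Conversely, let $n$ be live. Each new antecedent meets the set $A$ of Proposition 6.4 only in its outcome. So the selector constructed there also accepts $R_n$, and it rejects the query. ∎

### 7.2 Other Notions of Base

For $\Sigma=\emptyset$, the lower bound of Theorem 6.1(a) uses three properties of the logic: it is discrete, rational polyhedra are model sets, and model sets are convex. Over the worlds $\mathbb Q^N$, it therefore also holds if strict inequalities are admitted, or if bases are arbitrary or deductively closed sets of inequalities.

The worlds can also be restricted to a simplex containing the references and all the worlds $z^0$, which form a bounded set. After an affine change of coordinates, this gives $\Pi^1_1$-hardness for linear inequality constraints on rational probability distributions over a fixed, sufficiently large, finite set.

### 7.3 Ontology Languages

**Corollary 7.2.** AGM entailment is coNEXPTIME-hard for finite ontologies in $\mathcal{EL}$ with nominals and $\bot$. The same holds for finite Datalog programs with facts and constraints, under first-order semantics.

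*Proof.* Fix an individual name $a$ and read each Horn atom $p$ as $P(a)$. A Horn clause becomes a ground rule, or an inclusion $\{a\}\sqcap P_1\sqcap\dots\sqcap P_k\sqsubseteq P$, where $P$ may be $\bot$.

Let $\pi$ send an interpretation to the Horn world that it induces at $a$. This map is surjective, and preimages of Horn model sets are model sets. Images of model sets are Horn model sets, because both languages are preserved under direct products. We show that the translation preserves non-entailment in both directions.

Given a Horn selector $c$, put $C(Y)=Y\cap\pi^{-1}(c(\pi Y))$ for non-empty model sets $Y$. This is a non-empty model set. If a model set $Y'\subseteq Y$ meets $C(Y)$, then $c(\pi Y')=c(\pi Y)$, so $C(Y')=C(Y)\cap Y'$. Revising by $C$ at bases with model set $C(\Omega)$, and trivially otherwise, is therefore an AGM operator. At those bases it accepts the translation of a conditional exactly if $c$ accepts the conditional.

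Conversely, let $(\circ,\mathcal K)$ accept the translated premises and reject the translated query. Let $\Gamma_X$ have model set $\pi^{-1}X$. Select from $X$ the first world of $\pi[\![\mathcal K\circ\Gamma_X]\!]$, in an enumeration that starts with a witness against the query. As in Lemma 3.4(b), this is a selector that accepts the premises and rejects the query. ∎

## 8 Related Work

**Delgrande, Peppas and Woltran [3, 4]; Falakh, Rudolph and Sauerwald [6].** These works establish that cyclic AGM operators exist and that (Acyc) removes them. The last also represents all AGM operators by preferences and characterizes the logics in which cycles occur. There, a base covering a cycle must provide worlds outside it. Our reductions use this requirement repeatedly, by placing each forced world on a new cycle.

**Yaggie and Turán [17].** They prove that the preorder operators of Horn logic cannot be characterized by finitely many postulates, in a framework based on monadic second-order logic. The idea behind Lemma 3.6, that bounded postulates cannot detect long cycles, belongs to this line of work. Non-characterizability alone leaves open whether some finite set of postulates is convenient to reason with. For linear inequalities and sound universal postulates, Theorem 6.1 shows that none is.

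**Lehmann and Magidor [11]; Eiter and Gottlob [5].** The former prove that preferential entailment between propositional conditionals is coNP-complete. The latter classify inference for particular revision operators, also on Horn inputs, and find complexities within the polynomial hierarchy. We quantify over all AGM operators whose inputs and outputs stay inside the weak logic.

**Klumpp and Ribeiro [9]; Kocurek, Walsh and Weiss [10].** The former show that uncomputable AGM contraction functions exist in a broad class of Boolean logics. In Theorem 6.1(b), finitely many requirements make *every* solution uncomputable. The latter prove non-axiomatizability for a first-order conditional logic. Our object language has no quantifiers, negation or disjunction, and our conditionals are not nested.

**Aguiar, Hjertstrand, Serrano and Evren [1].** They rationalize finite consumer data that satisfy a weak axiom of revealed preference, and observe that the resulting preferences may choose nothing from an unobserved budget. Postulate (G3) forbids the analogous gap. Propositions 6.3 and 6.4 show that it is $\Sigma^1_1$-hard to decide whether finitely many choices extend to all rational polyhedra under Nash's condition. We make no claim about the smaller domain of budget sets.

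## 9 Summary and Conclusion

The table collects our results on entailment between conditionals.

| Logic | Preorder operators | AGM operators |
|---|---|---|
| Propositional Horn logic | in coNP | coNEXPTIME-complete |
| Linear inequalities | in coNP | $\Pi^1_1$-complete, also with any finite set of sound universal postulates added |

The choice between the two theories of revision has mostly been discussed as a question of whether cyclic preferences are rational. It also determines whether one can reason about revision. Over linear inequalities, the AGM postulates have a preference semantics but no complete effective calculus, and no representation by computable objects covers all their finitely specifiable behaviour. The full schema (Acyc) makes entailment decidable, while no finite part of it does.

Several questions remain open. We proved the Horn lower bound only for the six AGM postulates, and do not know whether it survives every finite sound extension. We have not treated the Krom and affine fragments. For the ontology languages of Corollary 7.2 we have no upper bound, and do not know whether AGM entailment is decidable there.

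## Appendix A. Proof of Lemma 6.2

We use two theorems of Kleene [16, Chapter 16]. There is a uniformly computable sequence of trees $\mathcal T_n\subseteq\mathbb N^{<\omega}$ for which having an infinite branch is $\Sigma^1_1$-complete. There is also a computable tree with an infinite branch but no hyperarithmetical one, and we may assume that it occurs in the sequence.

**The machine.** We pass to recurring computations, a standard device [7]. An instruction of a nondeterministic counter machine leads from one program line to another. It may test counters for being zero or non-zero, and it changes each counter by some $\delta\in\{-1,0,1\}$. A decrement always comes with a non-zero test.

Counter machines compute all computable functions [12], so there is a machine that behaves as follows on input $n$. Its only instruction at the initial line $0$ leads to line $1$ and changes nothing. From line $1$ it guesses a number by an increment loop and appends it to a stored sequence. It returns to line $1$ if the sequence lies in $\mathcal T_n$, and blocks otherwise. A computation visiting line $1$ infinitely often exists exactly if $\mathcal T_n$ has an infinite branch, and every such computation computes a branch.

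**The relation.** A vector has coordinates $\ell$ and $\theta$, and coordinates $v^-,v^+$ for each counter. Choose pairwise disjoint non-empty open rational intervals $J_a\subseteq I$, one for each line $a$. For an instruction from line $a$ to line $b$, take the following strict inequalities, where primes refer to the second vector:

- all coordinates lie in $I$, with $\ell\in J_a$ and $\ell'\in J_b$;
- $(v^-)'<2^{-\delta}v^-$ and $(v^+)'>2^{-\delta}v^+$ for each counter, where $\delta$ is its change;
- $v^->\frac14$ for a zero test, and $v^+<\frac12$ for a non-zero test;
- $\theta'>2\theta$, unless $a=1$.

Let $T$ be the union of the solution sets over all instructions.

Put $\eta_s=\frac12-\frac1{s+3}$. We encode a configuration at time $s$ by letting $\ell$ be the midpoint of the interval of its line, and $v^\pm=(1\pm\eta_s)2^{-C-1}$ for a counter with value $C$. Let $\iota_n$ encode the configurations at times $0$ and $1$, with $\theta=\frac15$ and $\theta=\frac12$ respectively. Then $\iota_n\in T$.

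**From paths to computations.** Given an infinite path beginning with $\iota_n$, choose for each step the first instruction whose inequalities it satisfies. We claim that these instructions form a computation in which every counter value $C$ satisfies

$$v^-<2^{-C-1}<v^+.$$

This holds initially. If it holds at some time, then $v^->\frac14$ implies $C=0$, and $v^+<\frac12$ implies $C>0$. So the next instruction is executable, and its inequalities preserve the bounds. Since $\theta\in I$ cannot double forever, line $1$ occurs infinitely often. Hence the path computes an infinite branch of $\mathcal T_n$.

**From computations to paths.** Encode a computation that visits line $1$ infinitely often as above. At each time $s\ge2$ put $\theta=3^{-1-w}$, where $w\geq0$ is the number of steps until the machine is next at line $1$. Then $\theta$ triples at each step from such a time at which the line is not $1$. The remaining inequalities hold because $\eta_s$ increases strictly within $(0,\frac12)$. So we obtain an infinite path beginning with $\iota_n$.

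Thus $n$ is live exactly if $\mathcal T_n$ has an infinite branch, and every infinite path beginning with $\iota_n$ computes one. Both assertions of the lemma follow. ∎
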